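# Coded Caching with Multiple Random Requests: Asymptotically Exact Rates under Linear and Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shared link network in which $n$ users, each caching $M$ of $m$ files, make $L$ independent requests each. Ji, Tulino, Llorca and Caire found its average rate up to a constant factor for Zipf demands with parameter $\alpha<1$. We determine the leading constant under linear placement, in the regimes below.

For every demand distribution we define a water-filling function $\Psi$. For all finite parameters, linear placement with arbitrary delivery needs rate at least $\Psi(M+\frac{m-M}{n+1})$, and unrestricted placement needs at least half of this. For Zipf demands with $\alpha<1$, let $G=n(M+L)/m\to\infty$, with $L=o(m)$ and $M/m$ bounded away from one. The optimal rate under linear placement is then asymptotic to $L(m-M)/(M+L)$ if $L=o(\log G)$, and to $\Psi(M)$ if $L=\omega(\log G)$.

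For arbitrary demands we also find the asymptotically exact rate under uncoded placement, provided that it grows faster than $n^22^n$. Caching whole files attains it.

## I. Introduction

A cache at a small-cell base station serves many clients, so it presents several requests to the server at once. The request sets of different caches overlap, and one transmission can exploit both these overlaps and the cached content.

For one request per user, Maddah-Ali and Niesen introduced coded multicasting and proved its order-optimality [2], [3]. Under uniform demands, the optimal rate with uncoded placement is known [4] and is within a factor $2.00884$ of the unrestricted optimum [5]. For nonuniform demands, [6] proves order-optimality for Zipf laws, and [7] gives a multiplicative plus additive gap for every distribution. Bounds under uncoded placement, tight in special cases, appear in [8]. The multi-level model of [9] fixes the number of requests in each popularity class and is solved up to a constant factor.

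Multiple worst-case requests are treated in [10]–[12], and structured overlaps in [13]. The closest work is by Ji, Tulino, Llorca and Caire [1], who consider $L$ random requests per user. They show that the rate
$$\min\{L(m/M-1),\ Ln,\ m-M\}\tag{1}$$
is order-optimal for Zipf parameter $\alpha\in[0,1)$, as $n,m\to\infty$ with $M/m$ bounded away from one. They also approach (1) with whole files when $L$ is exponentially large in $n$.

This paper makes three contributions.

1. We prove converses for uncoded, linear and unrestricted placement, valid for every demand distribution and all finite parameters (Theorem 2). For Zipf demands with $\alpha<1$, they give a gap of at most $4/(1-\alpha)$ with no asymptotic assumption.
2. We match the linear converse asymptotically, for Zipf demands in the two regimes of the abstract (Theorem 4) and for general demands under the conditions of Theorem 5. The gap to the unrestricted optimum is then at most $2+o(1)$. For Zipf demands, popularity affects the leading constant only once $L$ reaches the order of $\log G$.
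3. We match the uncoded converse with whole files when the rate grows faster than $n^22^n$ (Theorem 6).

We do not close the factor of two for nonlinear placement. For $0<\alpha<1$, we also do not determine the leading constant throughout the window $L=\Theta(\log G)$.

## II. Network Model

We use the model of [1]. A server holds files $W_1,\dots,W_m$ of $F$ bits, with $m\ge2$. User $u\in[n]$ stores a function $Z_u$ of the library of at most $MF$ bits, where $0\le M\le m$.

Each user then draws $L$ requests independently from $q_1\ge\dots\ge q_m>0$. Let $S_u$ be the set of files requested by user $u$. The server broadcasts a variable-length message $X$. From $X$, $Z_u$ and the request matrix, user $u$ must recover $W_{S_u}$, with error probability tending to zero as $F\to\infty$. The rate is the expected length of $X$, maximized over library contents and divided by $F$.

**Definition 1 (Optimal rates).** $R^*$ is the infimum of the achievable rates. We write $R_{\rm lin}$, $R_{\rm unc}$ and $R_{\rm sc}$ for the infimum when caches hold, respectively, $\mathbb F_2$-linear functions of the library, subsets of its bits, or whole files. Delivery is unrestricted in all cases, so $R^*\le R_{\rm lin}\le R_{\rm unc}\le R_{\rm sc}$.

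Let $\pi_f=1-(1-q_f)^L$ be the probability that $f\in S_u$. Then $Lq_f/(1+Lq_f)\le\pi_f\le Lq_f$.

**Definition 2 (Rate functions).** For $\pi\in(0,1]$ and $x\in[0,1]$, let $\theta=x+\pi(1-x)$ and
$$\psi(\pi,x)=\frac{\pi(1-x)}{\theta},\qquad \Psi(M)=\min\Big\{\sum_f\psi(\pi_f,x_f):\ x\in[0,1]^m,\ \sum_fx_f\le M\Big\}.$$
For $t\in\{0,\dots,n\}$ and $D\sim{\rm Bin}(n-t,\pi)$, let
$$r(\pi,t)=\mathbb E\frac{D}{D+t}=\sum_{k=1}^n\pi(1-\pi)^{k-1}\frac{\binom{n-k}{t}}{\binom nt},\tag{2}$$
with $0/0=0$. Let $\Psi_n(M)$ be the minimum of $\sum_f\mathbb E\,r(\pi_f,t_f)$ over random $t_f\in\{0,\dots,n\}$ with $\sum_f\mathbb Et_f\le nM$. Finally, put $M_n=(nM+m)/(n+1)$.

To verify (2), let a uniformly random $t$-set of users cache a file. Both sides are the probability that the first user who caches or requests the file does not cache it.

Since $\partial\psi/\partial x=-\pi/\theta^2$, the function $\ps i$ is convex and decreasing in $x$, and $\Psi$ is convex. Its minimizer is the water-filling solution in which $\theta_f$ equals $\sqrt{\pi_f/\gamma}$ clipped to $[\pi_f,1]$, for a suitable $\gamma>0$. As functions of $\pi$, both $\psi$ and $r$ are nondecreasing, while $\psi/\pi$ and $r/\pi$ are nonincreasing.

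**Lemma 1.** We have $\Psi(M_n)\le\Psi_n(M)\le\Psi(M)$. For $0\le M<M'$,
$$\Psi(M)-\Psi(M')\le\min\Big\{\Big(1-\frac M{M'}\Big)(\Psi(M)+L),\ \frac{M'-M}{\pi_m}\Big\}.\tag{3}$$

*Proof.* If $t\sim{\rm Bin}(n,x)$, then
$$\mathbb E\,r(\pi,t)=\pi(1-x)\sum_{j=0}^{n-1}(1-\theta)^j\le\psi(\pi,x).\tag{4}$$
Hence $\Psi_n\le\Psi$. For $t<n$ and $D'\sim{\rm Bin}(n-t-1,\pi)$, Jensen's inequality gives
$$r(\pi,t)=\mathbb E\frac{(n-t)\pi}{1+t+D'}\ge\psi\Big(\pi,\frac{t+1}{n+1}\Big).$$
The two ends vanish when $t=n$. Convexity now gives $\Psi_n(M)\ge\Psi(M_n)$.

For (3), scale an optimal allocation for $M'$ by $1-\delta=M/M'$. The first bound follows from $(1-\delta)\psi(\pi,(1-\delta)x)\le\psi(\pi,x)+\delta\pi$ and $\sum_f\pi_f\le L$. The second follows from $|\partial\psi/\partial x|\le1/\pi$. ∎

## III. Achievability

We first treat a block of $b$ files, of which each user requests at most $d\le b$, with cache size $c$. The code below has rate $bd/(c+d)$. Yao and Jafar [14] obtained an expression of this form, by interference alignment, for generic linear demands and side information. Our indexing is adapted from the repair codes of Ye and Barg [15].

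### A. Caching Placement

Assume for now that $c$ is a positive integer, and put $p=c+d$. Split each file into packets $W_f(z)$, indexed by the matrices $z\in\mathbb Z_p^{n\times b}$. Packets are vectors over a large field of characteristic two. User $u$ stores
$$Z_{u,j}(z)=\sum_{f=1}^b g_{j,f}(z_{u,f})\,W_f(z),\qquad j\in[c],\quad z\in\mathbb Z_p^{n\times b}.$$
The coefficients $g_{j,f}(k)$, $k\in\mathbb Z_p$, are chosen below.

### B. Coded Multicast Delivery

Pad each $S_u$ to size $d$, and let $e$ be the matrix with entries $e_{u,f}=\mathbf 1\{f\in S_u\}$. The indices split into orbits $\{z+ke:k\in\mathbb Z_p\}$ of size $p$. Fix a base point $z$ in each orbit, and put $\mathbf w_f=(W_f(z+ke))_{k\in\mathbb Z_p}$.

Let $\mathbf P$ be a $d\times p$ Vandermonde matrix with distinct nodes. For every orbit and every file of the block, the server sends $\mathbf P\mathbf w_f$.

**Lemma 2.** For any number of users and any real $c\ge0$, linear placement serves the block at rate $bd/(c+d)$. If $c\le b$, it also achieves a rate of at most
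$$(1+\sqrt{d/b})\;b\,\psi(d/b,\,c/b).\tag{5}$$

*Proof.* The code above has rate $bd/p$. Along an orbit, the coefficient of a file $f\notin S_u$ in $Z_{u,j}$ is constant. User $u$ can therefore apply $\mathbf P$ to its cache and cancel these files. It obtains
$$\mathbf P\mathbf w_f\quad(f\in S_u),\qquad \mathbf P\sum_{f\in S_u}\mathbf D_{j,f}\mathbf w_f\quad(j\in[c]),$$
where $\mathbf D_{j,f}={\rm diag}(g_{j,f}(z_{u,f}+k))_k$. These are $dp$ equations in $dp$ unknowns.

Their determinant is a nonzero polynomial in the coefficients. To see this, number the files of $S_u$ from $1$ to $d$, and specialize $\mathbf D_{j,f}$ to the projection on coordinate $j+f$ modulo $p$. In a solution of the homogeneous system, $\sum_f\mathbf D_{j,f}\mathbf w_f$ lies in $\ker\mathbf P$ and has weight at most $d$, so it is zero. Thus each $\mathbf w_f$ vanishes on $c$ coordinates. It then has weight at most $d$ and lies in $\ker\mathbf P$, so it is zero too.

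There are finitely many determinants, so over a large field one choice of coefficients works for all demands. For rational $c$, treat equal parts of each file as separate files, which scales $b,c,d$ by a common integer. Other values of $c$ follow by approximation from below, and $c=0$ is trivial.

The scheme of [3] serves any single-request demand at rate at most $b/c-1$ with uncoded placement. Repeating its delivery $d$ times gives $d(b/c-1)$. For $0<c<b$, put $y=c/(b-c)$. The two rates exceed $b\psi(d/b,c/b)$ by factors of at most $1+y$ and $1+d/(by)$, respectively. The smaller factor is at most $1+\sqrt{d/b}$. The cases $c\in\{0,b\}$ are immediate. ∎

The rate $bd/(c+d)$ is increasing in $d$, so it remains achievable when $d>b$.

### C. Achievable Rate

**Theorem 1.** Let $0<\varepsilon\le1/2$, $\ell\ge1/\varepsilon$ and $0\le c\le M$. Put $m_\varepsilon=|\{f:Lq_f>\varepsilon^2\}|$ and $m'=\min\{m,\,3\ell/(Lq_m)\}$. Then
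$$R_{\rm lin}\le(1+\varepsilon)^5\,\Psi(M-c)+m_\varepsilon+\frac L\ell+\frac{7m'\ell}{c+\ell}+nL\,e^{-\varepsilon^2\ell/3}.$$

*Proof.* Call $Lq_f$ the weight of file $f$. Send the $m_\varepsilon$ heaviest files uncoded. Cut the others, in order, into minimal runs of weight at least $\ell$ and a remainder of weight less than $\ell$.

The last run, if there is one, and the remainder form the tail block. It has weight at most $3\ell$, hence at most $m'$ files. Give it memory $c$ and request cap $\lceil6\ell\rceil$. By Lemma 2 it costs at most $7m'\ell/(c+\ell)$.

From each other run, remove the last file and send it uncoded. This costs at most $L/\ell$ in total. What remains of the run is a block of weight less than $\ell$, with $b\ge\ell/\varepsilon^2-1$ files. Give it the cap $d=\lceil(1+\varepsilon)\ell\rceil$. Then $d\le(1+\varepsilon)^2\ell$ and $d/b\le(1+\varepsilon)^3\varepsilon^2\le4\varepsilon^2$.

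We charge this block to the next run $\mathcal B$. Let $x$ attain $\Psi(M-c)$, and set $\lambda_f=bq_f/\sum_{g\in\mathcal B}q_g$ for $f\in\mathcal B$. The ordering of the files gives $bLq_f<\ell$. Hence $\lambda_f\le1$ and $\pi_f\le d/b$, while $\sum_{f\in\mathcal B}\lambda_f=b$.

Give the block memory $c'=\sum_{f\in\mathcal B}\lambda_fx_f$, which is at most $\sum_{f\in\mathcal B}x_f$. Convexity in $x$ and monotonicity of $\psi/\pi$ yield
$$b\,\psi\Big(\frac db,\frac{c'}b\Big)\le\sum_{f\in\mathcal B}\frac{\lambda_fd}{b\pi_f}\,\psi(\pi_f,x_f)\le(1+\varepsilon)^3\sum_{f\in\mathcal B}\psi(\pi_f,x_f).$$
Each run is charged at most once. By (5), these blocks use memory at most $M-c$ and cost at most $(1+\varepsilon)^5\Psi(M-c)$.

If a user exceeds a cap, send its requests in that block uncoded. A given request is affected only if the user's other $L-1$ requests reach the cap in the same block. By the Chernoff bound, this has probability at most $e^{-\varepsilon^2\ell/3}$. ∎

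## IV. Converse

Define the convex function
$$\beta(\pi,x)=\pi\sum_{k=1}^n\big((1-\pi)^{k-1}-kx\big)^+.$$

**Theorem 2.** For all $n,m,M,L$ and every demand distribution:

(a) $R_{\rm unc}\ge\Psi_n(M)$.

(b) $R^*\ge\min_x\sum_f\beta(\pi_f,x_f)\ge\frac12\Psi_n(M)$, where $x$ ranges as in the definition of $\Psi(M)$.

(c) $R_{\rm lin}\ge\Psi(M_n)$.

Take the files independent and uniform. Entropies are computed for a fixed request matrix, and $\mathbb E$ averages over the requests. There are finitely many request matrices, so Fano's inequality applies to each with error $o(F)$. A scheme of rate $R$ has $\mathbb EH(X)\le RF+o(F)$, because the length of $X$ has entropy $O(\log F)$.

### A. Uncoded and Unrestricted Placement

We start from the sequential bound used in [4], [5], [16]. Relabel the users in a uniformly random order, include this order in $\mathbb E$, and put $B_k=S_1\cup\dots\cup S_{k-1}$. The sets $S_k$ are i.i.d. and independent of the order. The chain rule and decodability give
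$$RF+o(F)\ge\sum_{k=1}^n\mathbb E\,H(W_{S_k}\mid Z_{[k]},W_{B_k}).\tag{6}$$

*Proof of (a).* A bit of file $f$ stored by $t$ users is counted in (6) with probability $r(\pi_f,t)$. Let $t_f$ be the number of users storing a uniformly random bit of $f$. Then $\sum_f\mathbb Et_f\le nM$, and (a) follows. ∎

*Proof of (b).* We combine (6) with Han's inequality over windows of varying size, in the spirit of [9]. Put
$$h_k(f)=\mathbb E\,H(Z_{[k]}\mid W_{B_k},W_{\le f}),\qquad I_{k,f}=h_k(f-1)-h_k(f).$$
Expand (6) file by file, and condition the term of file $f$ on $W_{<f}$. Since $S_k$ is independent of $B_k$ and of the order,
$$RF+o(F)\ge\sum_{k,f}\pi_f\big[(1-\pi_f)^{k-1}F-I_{k,f}\big].\tag{7}$$
Each bracket is an expected conditional entropy, so it is nonnegative.

Han's inequality says that, for fixed $C$, the average of $H(Z_A\mid C)/k$ over $k$-sets $A$ is nonincreasing in $k$. As $B_k$ grows with $k$, the ratio $h_k(f)/k$ is nonincreasing too. Telescoping gives
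$$\sum_{f\le j}I_{k_f,f}/k_f\le MF\qquad\text{whenever }1\le k_1\le\dots\le k_j\le n.\tag{8}$$

For $\tau>0$, let $k_f(\tau)$ be the $k$ for which $\tau$ lies in the interval $\big(\pi_f\binom k2,\pi_f\binom{k+1}2\big]$. This interval has length $k\pi_f$, and $k_f(\tau)$ is nondecreasing in $f$. Fix $\gamma>0$, and let $\omega_{k,f}\in[0,1]$ be the fraction of the interval below $\gamma$.

Apply (8) to the files with $k_f(\tau)\le n$, and integrate over $0<\tau\le\gamma$. This gives $\sum_{k\le n}\sum_f\omega_{k,f}\pi_fI_{k,f}\le\gamma MF$. Weighting the brackets in (7) by $\omega_{k,f}$, we obtain
$$R+\gamma M\ge\sum_f\sum_{k\le n}\omega_{k,f}\,\pi_f(1-\pi_f)^{k-1}.$$
The inner sum equals $\beta(\pi_f,x)+\gamma x$ for a suitable $x\in[0,1]$. Indeed, with $k=k_f(\gamma)$, take $x=0$ if $k>n$, and $x=(1-\pi_f)^{k-1}/k$ otherwise. Linear programming duality now proves the first inequality.

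For the second, let $x<1$ and $a=(\pi+x)/(1-x)$, so that $a\ge\theta$. Bernoulli's inequality gives $\beta(\pi,x)\ge\pi(1-x)\sum_{j=0}^{n-1}(1-ja)^+$. The trapezoid rule for convex functions gives
$$\sum_{j\ge0}(1-ja)^+\ge\frac12+\frac1{2a}=\frac{1+\pi}{2(\pi+x)}\ge\frac1{2\theta}=\frac12\sum_{j\ge0}(1-\theta)^j.$$
The ratio $(1-ja)^+/(1-\theta)^j$ is nonincreasing, so the same comparison holds for partial sums. Hence
$$\beta(\pi,x)\ge\tfrac12\,\pi(1-x)\sum_{j=0}^{n-1}(1-\theta)^j.\tag{9}$$
This also holds at $x=1$. The identity in (4) completes the proof. ∎

The proof of (b) uses only that the request sets are i.i.d. with marginals $\pi_f$. By discarding requested files at random, we may therefore replace all the $\pi_f$ by any common value in $(0,\pi_m]$.

### B. Linear Placement

We identify a space of linear functionals of a uniform binary vector with the random variable that it defines. Its entropy equals its dimension.

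The next lemma is the known Brascamp–Lieb inequality for finite groups [17]. We include the usual doubling proof.

**Lemma 3.** Let $W$ be uniform on $\mathbb F_2^d$. Let $Y_1,\dots,Y_n$ be spaces of functionals such that $\sum_u\dim(U\cap Y_u)\le s\dim U$ for every space $U$ of functionals. Then $\sum_uI(T;Y_u)\le sI(T;W)$ for every discrete random variable $T$.

*Proof.* For a law $P$ on $\mathbb F_2^d$, put
$$J(P)=\sum_u\big(\dim Y_u-H_P(Y_u)\big)-s\big(d-H(P)\big).$$
It suffices to prove $J\le0$ and then average over the laws of $W$ given $T$.

Let $P$ maximize $J$. Let $\xi,\xi'$ be independent with law $P$, and put $\zeta=\xi+\xi'$. Then
$$2H(\xi)=H(\zeta)+H(\xi\mid\zeta),\qquad 2H(Y_u(\xi))\ge H(Y_u(\zeta))+H(Y_u(\xi)\mid\zeta).$$
Thus $2J(P)\le J(P*P)+\mathbb EJ(P_{\xi\mid\zeta})$, so $P*P$ is also a maximizer. Repeated self-convolution converges to the uniform law on a subspace. If $U$ is the annihilator of that subspace, the value of $J$ there is $\sum_u\dim(U\cap Y_u)-s\dim U\le0$. ∎

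Now fix the requests. Let $V$ be the space of all functionals of the library, and let $Y_u=Z_u+W_{S_u}\subseteq V$. For real $s$, put
$$\Phi_s(U)=\sum_u\dim(U\cap Y_u)-s\dim U.$$
This function is supermodular under sums and intersections of subspaces, so it has a largest maximizer $U_s$. Let $U_s^u$ be the largest maximizer when the term of user $u$ is omitted.

The spaces $U_s$ form the Harder–Narasimhan filtration of the family $(Y_u)$; see [18]. For uncoded caches, $U_s$ is spanned by the bits that at least $s$ users store or request.

**Lemma 4.** The spaces $U_s$ decrease with $s$, and
$$U_s\subseteq U^u_{s-1}\subseteq U_{s-1}.\tag{10}$$
There are a chain $0=V_0\subset\dots\subset V_N=V$ and numbers $n\ge s_1>\dots>s_N\ge0$ such that $U_s=V_j$ for $j=|\{i:s_i\ge s\}|$. With $v_i=\dim V_i-\dim V_{i-1}$,
$$\sum_u\big[H(Y_u\mid V_{i-1})-H(Y_u\mid V_i)\big]=s_iv_i.\tag{11}$$
For every $j$ and every discrete random variable $T$,
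$$\sum_uI(T;Y_u\mid V_j)\le\sum_{i>j}s_i\,I(T;V_i\mid V_{i-1}).\tag{12}$$

*Proof.* We use Topkis's comparison argument [19]. Let $\Phi,\Phi'$ be supermodular with largest maximizers $U,U'$. If $\Phi'-\Phi$ is nondecreasing under inclusion, then
$$\Phi'(U+U')-\Phi'(U')\ge\Phi(U+U')-\Phi(U')\ge\Phi(U)-\Phi(U\cap U')\ge0,$$
so $U\subseteq U'$. The functions $\dim U$, $\dim(U\cap Y_u)$ and $\dim U-\dim(U\cap Y_u)$ are all nondecreasing. This proves monotonicity and (10).

We have $U_s=V$ for $s\le0$ and $U_s=0$ for $s>n$. Let the $V_i$ be the distinct values of $U_s$, and let the $s_i$ be its jump points. By continuity, both $V_{i-1}$ and $V_i$ maximize $\Phi_{s_i}$. This gives (11) and the description of $U_s$.

Maximality also shows that the images of the spaces $Y_u\cap V_i$ in $V_i/V_{i-1}$ satisfy the hypothesis of Lemma 3 with $s=s_i$. Applying that lemma for each value of $V_{i-1}$ gives
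$$\sum_uI(T;Y_u\cap V_i\mid V_{i-1})\le s_i\,I(T;V_i\mid V_{i-1}).$$
Finally,
$$I(T;Y_u\mid V_j)=\sum_{i>j}I(T;Y_u\cap V_i\mid Y_u\cap V_{i-1},V_j)\le\sum_{i>j}I(T;Y_u\cap V_i\mid V_{i-1}).$$
For the inequality, note that $Y_u\cap V_i$ has entropy $\dim(Y_u\cap V_i)-\dim(Y_u\cap V_{i-1})$ under either conditioning. Given $T$ as well, its entropy is no larger under the second. This proves (12). ∎

By (10), at the cost of shifting $s$ by one, we can replace $U_s$ by a space that is independent of user $u$'s requests. The next lemma exploits this independence. Put $\kappa_f=\pi_f/(1-\pi_f)$.

**Lemma 5.** If $C$ is a function of the library chosen independently of the requests of user $u$, then
$$\mathbb E\,H(W_{S_u}\mid C)\ge\sum_f\kappa_f\,\mathbb E\,H(W_f\mid C,W_{S_u},W_{<f}).$$

*Proof.* Let $b_f=\mathbb E[H(W_f\mid C,W_{S_u},W_{<f})\mid f\notin S_u]$. Expand the left side in the order of the $L$ requests. Request $j$ is the first request for $f$ with probability $q_f(1-q_f)^{j-1}$. Given this event, the earlier requests are $j-1$ independent draws conditioned to avoid $f$.

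The definition of $b_f$ conditions on $L$ such draws and on $W_{<f}$, so the expected contribution of request $j$ is at least $b_f$. Summing over $j$ and $f$ gives $\sum_f\pi_fb_f$, which is the right side. ∎

*Proof of Theorem 2(c).* Define
$$a_i=\sum_u\big[H(W_{S_u}\mid Z_u,V_{i-1})-H(W_{S_u}\mid Z_u,V_i)\big],$$
$$z_i=\sum_u\big[H(Z_u\mid V_{i-1})-H(Z_u\mid V_i)\big],\qquad v_{i,f}=I(W_f;V_i\mid V_{i-1},W_{<f}).$$
These numbers are nonnegative. They satisfy $\sum_iz_i\le nMF$, $\sum_fv_{i,f}=v_i$ and $\sum_iv_{i,f}=F$. By (11), $a_i+z_i=s_iv_i$.

*Step 1: a bound for fixed requests.* Decodability and (12) give, uniformly in $j$,
$$\sum_{i>j}a_i\le\sum_uI(X;Y_u\mid V_j)+o(F)\le\sum_{i>j}s_i\,I(X;V_i\mid V_{i-1})+o(F).$$
Put $\bar s_i=\max\{s_i,1\}$. The weights $1/\bar s_i$ are nondecreasing and at most one. Summation by parts therefore gives $H(X)+o(F)\ge\sum_ia_i/\bar s_i$.

Fix $\lambda\ge0$, and put $\phi(s)=(1/\max\{s,1\}-\lambda)^+$ and $\lambda_i=\min\{\lambda,1/\bar s_i\}$. Then
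$$a_i/\bar s_i+\lambda z_i\ge\phi(s_i)a_i+\lambda_is_iv_i,\qquad \lambda_is_i+\lambda\ge\min\{1,\lambda(s_i+1)\}.$$
Since $\sum_iv_i=mF$, it follows that
$$H(X)+\lambda(nM+m)F+o(F)\ge\sum_i\phi(s_i)a_i+\sum_i\min\{1,\lambda(s_i+1)\}\,v_i.\tag{13}$$

*Step 2: averaging over the requests.* Let
$$\Gamma(s)=\sum_{i:s_i<s}a_i=\sum_uH(W_{S_u}\mid Z_u,U_s).$$
Apply the first inclusion in (10), then Lemma 5 with $C=(Z_u,U^u_{s-1})$, and then the second inclusion. This gives
$$\mathbb E\,\Gamma(s)\ge\mathbb E\sum_f\kappa_f\sum_uH(W_f\mid Y_u,U_{s-1},W_{<f}).$$
Inequality (12) with $T=W_{\le f}$ gives
$$\sum_uH(W_{\le f}\mid Y_u,U_{s-1})\ge\sum_{i:s_i+1<s}(n-s_i)\sum_{g\le f}v_{i,g}.$$
The $\kappa_f$ are nonnegative and nonincreasing, so summation by parts in $f$ yields
$$\mathbb E\,\Gamma(s)\ge\mathbb E\sum_{i:s_i+1<s}(n-s_i)\sum_f\kappa_fv_{i,f}.$$
Integrating against the nonnegative measure $-\phi'(s)\,ds$ on $(0,\infty)$, we obtain
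$$\mathbb E\sum_i\phi(s_i)a_i\ge\mathbb E\sum_{i,f}\kappa_f(n-s_i)\,\phi(s_i+1)\,v_{i,f}.\tag{14}$$

*Step 3: optimization.* Put $\gamma=(n+1)\lambda$ and $y_i=(s_i+1)/(n+1)\in(0,1]$. By (13) and (14),
$$(R+\gamma M_n)F+o(F)\ge\mathbb E\sum_{i,f}v_{i,f}\Big[\min\{1,\gamma y_i\}+(1-\gamma y_i)^+\,\frac{\kappa_f(1-y_i)}{y_i}\Big].$$
If $\gamma y_i\ge1$ or $y_i\le\pi_f$, the bracket is at least $1=\psi(\pi_f,0)$. Otherwise, put $x=(y_i-\pi_f)/(1-\pi_f)\in[0,1]$. Then $\kappa_f(1-y_i)=\pi_f(1-x)=y_i-x$, and the bracket equals $\psi(\pi_f,x)+\gamma x$.

Since $\sum_iv_{i,f}=F$, we conclude that
$$R+\gamma M_n\ge\sum_f\min_{x\in[0,1]}\big[\psi(\pi_f,x)+\gamma x\big]\qquad\text{for all }\gamma\ge0.$$
Convex duality gives $R\ge\Psi(M_n)$. ∎

## V. Uniform Demand Distribution ($\alpha=0$)

Write $\pi=1-(1-1/m)^L$ and $\mu=M/m$. For uniform demands, $\Psi(M)$ equals $\Psi^{\rm u}(M)=m\psi(\pi,\mu)$. Put $\eta=(1+\sqrt{L/m})(1+L/m)$.

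**Theorem 3.** For uniform demands and all $n,m,M,L$, we have $R_{\rm lin}\le\min\{4,2\eta\}\,R^*$. If $L\le m$, then also
$$\Psi^{\rm u}(M_n)\le R_{\rm lin}\le\eta\,\Psi^{\rm u}(M).\tag{15}$$

*Proof.* The lower bound in (15) is Theorem 2(c). For the upper bound, use (5) with $(b,d,c)=(m,L,M)$, together with $\pi\le L/m\le(1+L/m)\pi$.

By Theorem 2(b) and convexity, it remains to show that
$$R_{\rm lin}\le\min\{4,2\eta\}\,m\,\beta(\pi,\mu).\tag{16}$$
Suppose $L\le m$, and put $\mu_0=(1-\pi)^{n-1}/n$. For $\mu\ge\mu_0$, increasing $n$ does not change $\beta(\pi,\mu)$. Thus (9) gives $\beta(\pi,\mu)\ge\psi(\pi,\mu)/2$, and (15) gives the factor $2\eta$.

On $[0,\mu_0]$, the function $\beta(\pi,\cdot)$ is affine. Its value $m\beta(\pi,0)$ is achieved by sending every requested file. Memory sharing extends the factor $2\eta$ to this interval.

If $L/m\le0.29$, then $2\eta<4$. Otherwise $\pi>1/4$, and caching the same $MF$ bits everywhere achieves $m-M\le4m\beta(\pi,\mu)$. This also covers $L>m$, where $2\eta>4$. ∎

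The upper bounds in (15) and (16) hold for every demand distribution. Lemma 2 serves all demands, and the expected number of distinct requested files is largest for the uniform law.

For example, let $M=L=o(m)$ and $nL/m\to\infty$. Then $R_{\rm lin}\sim m/2$, whereas (1) is asymptotic to $m$.

## VI. Nonuniform Demand Distribution

The Zipf law has $q_f$ proportional to $f^{-\alpha}$. Recall that $G=n(M+L)/m$.

**Theorem 4.** Fix $\alpha\in[0,1)$. For Zipf demands and all $n,m,M,L$,
$$R_{\rm lin}\le\frac{\min\{4,2\eta\}}{1-\alpha}\,R^*.$$
Now let $G\to\infty$, with $L=o(m)$ and $M/m$ bounded away from one.

(i) If $(1-\alpha)^LG\to\infty$, in particular if $L=o(\log G)$, then $R_{\rm lin}\sim L(m-M)/(M+L)$.

(ii) If $L/\log G\to\infty$, then $R_{\rm lin}\sim\Psi(M)$.

In both cases, $R_{\rm lin}\le(2+o(1))R^*$.

*Proof.* We have $q_f\ge(1-\alpha)/m$, so $\pi_f\ge(1-\alpha)\pi$ by concavity. Apply Theorem 2(b) with the common marginal $(1-\alpha)\pi$. Since $\beta((1-\alpha)\pi,\mu)\ge(1-\alpha)\beta(\pi,\mu)$, the first claim follows from (16).

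For the asymptotic claims, put $\rho=mL/(M+L)$, so that $nL=\rho G$ and $\rho\ge L/2$. Then
$$\Psi(M)\ge(1-\alpha)\Psi^{\rm u}(M),\qquad \Psi^{\rm u}(M)\sim\frac{L(m-M)}{M+L}=\Theta(\rho).$$
For small $\delta$ and $M'\ge0$, it follows that
$$|M'-M|\le\delta(M+L)\quad\Longrightarrow\quad\Psi(M')=(1+O(\delta))\Psi(M).\tag{17}$$
Here we use the first bound in (3) if $M\ge L$. If $M<L$, we use the second, with $\pi_m=\Omega(L/m)$ and $\rho\ge m/2$. The same implication holds for $\Psi^{\rm u}$.

(i) The Zipf law is a mixture in which the uniform law has weight $1-\alpha$. Mark a user if all its requests come from the uniform component. The number of marked users is $n'\sim{\rm Bin}(n,(1-\alpha)^L)$, and
$$\mathbb E\frac1{n'+1}\le\frac1{n(1-\alpha)^L}.$$
Fixing the marks and the requests of the unmarked users leaves a scheme for $n'$ users with uniform demands. Theorem 2(c) and Jensen's inequality give
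$$R_{\rm lin}\ge\mathbb E\,\Psi^{\rm u}(M_{n'})\ge\Psi^{\rm u}\Big(M+\frac{M+L}{(1-\alpha)^LG}\Big)\sim\Psi^{\rm u}(M).$$
For $n'=0$ the bound used is $\Psi^{\rm u}(m)=0$. Theorem 2(b) and Lemma 1 give half of this bound for $R^*$. The matching upper bound is (15).

(ii) Since $M_n-M\le(M+L)/G$, the lower bounds follow from Theorem 2, Lemma 1 and (17). For the upper bound, fix a small $\varepsilon$ and apply Theorem 1 with $c=\varepsilon M$ and $\ell=\varepsilon L$. Its terms are bounded as follows.

- By (17), the first term is $(1+O(\varepsilon))\Psi(M)$.
- We have $m_\varepsilon\le L/\varepsilon^2=o(m)$. These files therefore have total probability $o(1)$, which gives $m_\varepsilon=o(L)$.
- The term $L/\ell=1/\varepsilon$ is $o(\rho)$.
- Since $m'\le3\varepsilon m/(1-\alpha)$, the fourth term is $O(\varepsilon\rho)$.
- The last term is $\rho Ge^{-\varepsilon^3L/3}=o(\rho)$.

Letting $\varepsilon\to0$ completes the proof. ∎

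The two regimes have different constants. The inequality $\psi\ge\pi/\theta-\pi$ with Cauchy–Schwarz, and an allocation proportional to $\sqrt{\pi_f}$ capped at one, give
$$\frac{(\sum_f\sqrt{\pi_f})^2}{M+L}-L\le\Psi(M)\le\frac{(\sum_f\sqrt{\pi_f})^2}{M}.$$
Thus, when $L\ll M\ll m$,
$$R_{\rm lin}\sim\frac{Lm}M\ \text{ in case (i)},\qquad R_{\rm lin}\sim\frac{1-\alpha}{(1-\alpha/2)^2}\,\frac{Lm}M\ \text{ in case (ii)}.$$

The water-filling rate is also optimal beyond Zipf laws.

**Theorem 5.** Consider any sequence of networks and demand distributions with
$$\frac{nM}m\to\infty,\qquad \frac{LM}{m\log n}\to\infty,\qquad Lq_1\to0,\qquad \Psi(M)=\Omega(L).$$
Then $R_{\rm lin}\sim\Psi(M)$ and $R_{\rm lin}\le(2+o(1))R^*$.

*Proof.* Since $1-M/M_n\le m/(nM)$, inequality (3) gives $\Psi(M_n)\sim\Psi(M)$. The lower bounds follow from Theorem 2 and Lemma 1.

Apply Theorem 1 with $c=\varepsilon M$ and $\ell=\varepsilon^2LM/m$. By (3), its first term is $(1+O(\varepsilon))\Psi(M)$. Eventually $m_\varepsilon=0$. The fourth term is at most $7\varepsilon L$, and the remaining two are $o(L)$. Let $\varepsilon\to0$. ∎

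## VII. Scalar Random Caching Placement

With enough requests, the caches can hold whole files, and no restriction on $Lq_1$ or $L/m$ is needed. We group files by the set of users that either store or request them. Each group is delivered by the partial-clique code of Birk and Kol [20].

**Theorem 6.** For all $n,m,M,L$, every demand distribution and every $0<\varepsilon\le1$,
$$\Psi_n(M)\le R_{\rm unc}\le R_{\rm sc}\le(1+2\varepsilon)\big(\Psi_n(M)+n^2\big)+\frac{n^22^n}\varepsilon.$$
In particular, if $\Psi_n(M)/(n^22^n)\to\infty$, then $R_{\rm sc}\sim R_{\rm unc}\sim\Psi_n(M)$ and $R_{\rm sc}\le(2+o(1))R^*$.

*Proof.* By Theorem 2, only the upper bound needs proof.

*Placement.* The linear program defining $\Psi_n$ has one constraint that couples the files. At an optimal vertex, all but at most one of the $t_f$ are deterministic. Set the exceptional one to zero.

For each $t\ge1$, divide the files with $t_f=t$ into batches of $n$, and set $t_f=0$ for the leftovers. At most $n^2$ files have been changed, and $r\le1$. Hence
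$$\sum_fr(\pi_f,t_f)\le\nu:=\Psi_n(M)+n^2.$$
For each batch independently, arrange the users in a uniformly random order around a circle. Store its $n$ files at the $n$ arcs of length $t$. Every user stores $\sum_ft_f/n\le M$ files, and the set $T_f$ of users storing $f$ is a uniform $t_f$-set.

*Independent requests.* The server truncates or extends each request list to an independent Poisson length $N_u$ of mean $(1+\varepsilon)L$. Added requests are fresh draws, and removed requests are sent uncoded. Since
$$\mathbb E(L-N_u)^+\le\frac{{\rm Var}\,N_u}{4\varepsilon L}\le\frac1{2\varepsilon},$$
this costs at most $n/(2\varepsilon)$.

The modified request indicators are independent across users and files. Their means are $\pi_f'=1-e^{-(1+\varepsilon)Lq_f}\le(1+\varepsilon)\pi_f$, so $\sum_fr(\pi'_f,t_f)\le(1+\varepsilon)\nu$.

*Delivery.* Let $D_f$ be the set of users that now request $f$ but do not store it. For each nonempty $A\subseteq[n]$, group the files with $T_f\cup D_f=A$. Users outside $A$ need none of them. Let $N_{A,u}$ be the number of these files that user $u\in A$ lacks. The server sends $\max_{u\in A}N_{A,u}$ Vandermonde parity checks of the group, from which every user in $A$ recovers its missing files.

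By symmetry, $\nu_A=\mathbb EN_{A,u}$ is the same for all $u\in A$. Therefore
$$\sum_A\nu_A=\sum_f\mathbb E\frac{|D_f|}{|D_f|+t_f}=\sum_fr(\pi'_f,t_f)\le(1+\varepsilon)\nu.$$
Batches and uncached files contribute independently to $N_{A,u}$, each by at most $n$. Thus ${\rm Var}\,N_{A,u}\le n\nu_A$, and $\mathbb E\max_{u\in A}N_{A,u}\le\nu_A+n\sqrt{\nu_A}$. By Cauchy–Schwarz, the total expected rate is at most
$$(1+\varepsilon)\nu+n\sqrt{2^{n+1}\nu}+\frac n{2\varepsilon}\le(1+2\varepsilon)\nu+\frac{n^22^n}\varepsilon.$$
Fix a placement whose rate is at most this average. For each request matrix, fix the best realization of the server's random choices. ∎

The first term of (2) gives $\Psi_n(M)\ge\pi_m(m-M)$. For Zipf demands with $\alpha<1$ and $M/m$ bounded away from one, the growth condition therefore holds once $\min\{L,m\}/(n^22^n)\to\infty$.

If also $n\to\infty$ with uniform demands and fixed $\mu=M/m\in(0,1)$, Lemma 1 and Theorem 2(c) show that whole files are asymptotically optimal among all linear placements:
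$$R_{\rm sc}\sim R_{\rm lin}\sim m\,\frac{\pi(1-\mu)}{\mu+\pi(1-\mu)}.$$
For $M=m/2$ and $L\sim m\ln2$, this rate is asymptotic to $m/3$, whereas (1) equals $m/2$.
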